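# SPLINE SMOOTHING WITH THE DESIGN ON A SUBMANIFOLD: THE EQUIVALENT VARIABLE KERNEL

Claude

*Autonomous unpublished manuscript*

Thin plate splines and Matérn smoothers of order $m>d/2$ in $\mathbb R^d$ are studied when the design fills out a $k$-dimensional submanifold with continuous positive density $f$. If the design is regular on the scale of the bandwidth and the manifold is smooth enough, the weight function is shown to approach, uniformly on compact sets, a radial kernel with Fourier transform $(1+|\zeta|^\sigma)^{-1}$, $\sigma=2m-d+k$, and bandwidth proportional to $(\lambda/f)^{1/\sigma}$. Silverman's theorem is the case $d=k=1$, $m=2$. The smoothness needed when $k<d$ depends on $\theta=m-d/2$. Class $C^1$ suffices if $\theta<1$, a logarithmic modulus if $\theta=1$, and the Hölder class of order $\theta$ if $\theta>1$. In the last two cases no weaker modulus will do. Finally, for a random sample from any $k$-rectifiable distribution, the approximation holds on the diagonal and in mean square at all but $o_p(n)$ design points, provided $\lambda\to0$ and $n\lambda^{k/\sigma}\to\infty$.

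*Key words and phrases.* Equivalent kernel, thin plate spline, Matérn kernel, singular design, hat matrix, Sobolev space.

## 1. Introduction.

Suppose that $Y_i=g(t_i)+\varepsilon_i$ is observed at points $t_1,\dots,t_n$ of $\mathbb R^d$, and that $g$ is estimated by the function $g^*$ which minimizes

$$\lambda J(g)+n^{-1}\sum_{i=1}^n\{Y_i-g(t_i)\}^2. \tag{1.1}$$

Here $J$ is a quadratic roughness penalty of order $m$. The estimate is a weighted sum of the data,

$$g^*(t)=n^{-1}\sum_{i=1}^n G(t_i,t)Y_i. \tag{1.2}$$

For the cubic spline on an interval, Silverman (1984) proved that $G$ is asymptotically a fixed kernel with local bandwidth $\{\lambda/f(t)\}^{1/4}$, where $f$ is the design density.

His result has been much refined. In one dimension, sharper approximations and exponential bounds were given by Messer (1991), Nychka (1995), Abramovich and Grinshtein (1999) and Eggermont and LaRiccia (2006). Stein (1991) gave a kernel approximation for the thin plate spline in the plane. For Sobolev kernels in $\mathbb R^d$, Pauwels, Bach and Vert (2018) found the population limit of $G(t,t)$ at points where the density is continuous and positive. Chen and Yang (2021) approximated the Matérn weight function when the density is Lipschitz and the empirical distribution is close enough to its limit.

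All this work assumes that the design has a limiting Lebesgue density. That assumption fails when measurements are taken along a track or over a surface, or when the covariates obey a constraint. Our purpose is to find the equivalent kernel in such cases, with the penalty still that of the surrounding space. For a design of dimension $k$, put

$$\theta=m-\frac d2,\qquad \sigma=2\theta+k,\qquad c=\frac{\Gamma(\sigma/2)}{(4\pi)^{(d-k)/2}\,\Gamma(m)},$$

and

$$\kappa(z)=(2\pi)^{-k}\int_{\mathbb R^k}\frac{e^{iz\cdot\zeta}}{1+|\zeta|^\sigma}\,d\zeta. \tag{1.3}$$

Since $\kappa$ depends only on $|z|$, we may regard it as a radial function on $\mathbb R^d$. Under the conditions of Section 2 we shall prove that

$$G(s,t)\doteq\frac1{f(t)h(t)^k}\,\kappa\Big(\frac{s-t}{h(t)}\Big),\qquad h(t)=\Big\{\frac{\lambda}{c f(t)}\Big\}^{1/\sigma}, \tag{1.4}$$

where $f$ is now the density with respect to $k$-dimensional volume.

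Two earlier results on singular sets come closest. Fuselier and Wright (2012) showed that restricting a Sobolev kernel to a smooth submanifold gives the Sobolev space of order $\sigma/2$. This accounts for the exponent, but identifies the norm only up to equivalence. Rozenblum and Tashchiyan (2021) obtained Weyl asymptotics, with exponent $k/\sigma$, for the eigenvalues of the corresponding integral operators on Lipschitz surfaces and uniformly rectifiable sets. Their constant arises, as $c$ does, by integrating the symbol over the normal directions. Eigenvalue asymptotics describe the trace of the smoother rather than its individual weights. The difference is real: we shall see that (1.4) can fail on a continuously differentiable curve, even for the ordinary thin plate spline in the plane.

Section 2 states the main theorem, Section 3 describes its consequences, and Section 4 contains the proof. Section 5 shows that the smoothness assumed of the manifold cannot be reduced. Section 6 shows that, for a random design, rectifiability is enough at most of the design points.

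## 2. The weight function: assumptions and main result.

Fix a real number $m>d/2$, an integer $k$ with $1\le k\le d$, and an integer $q>\theta$. Let $\mathcal P$ be the polynomials of degree less than $q$, and write $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$. Following Duchon (1977), let $\mathcal L$ consist of the real tempered distributions whose derivatives of order $q$ have locally integrable Fourier transforms, and for which

$$[g]^2=(2\pi)^{-d}\int_{\xi\ne0}|\xi|^{2m}|\hat g(\xi)|^2\,d\xi<\infty .$$

These are continuous functions (see Lemma 1), and $[g]=0$ exactly when $g\in\mathcal P$. Two kinds of penalty are treated together.

- *Splines:* $J(g)=[g]^2$ on $\mathcal L$. If $m=q$ is an integer, this is the thin plate penalty. If also $d=1$ and $m=2$, it is $\int g''^2$.
- *Matérn smoothers:* $J(g)=(2\pi)^{-d}\int(a^2+|\xi|^2)^m|\hat g|^2$ on the Sobolev space $H^m(\mathbb R^d)$, with $a>0$ fixed. Here $\theta$ is the usual Matérn smoothness index.

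Let $\mu_n$ be compactly supported probability measures. Usually $\mu_n$ is the empirical measure of the design. For $g$ in the domain of $J$, define

$$\mathcal E(g)=\lambda J(g)+\int g^2d\mu_n,\qquad \ell(t)=\sup\{g(t)^2:\mathcal E(g)\le1\}. \tag{2.1}$$

Once the polynomials with $\mathcal E(g)=0$ are factored out, $\mathcal E$ is the squared norm of a Hilbert space. Where $\ell(t)<\infty$, let $G(\cdot,t)$ represent evaluation at $t$ in that space. Then $G(t,t)=\ell(t)$, and the normal equations for (1.1) give (1.2). The polynomials factored out vanish wherever $\ell$ is finite, so $G(s,t)$ is unambiguous at such points. These include the support of $\mu_n$.

A *modulus* is a continuous, concave, increasing function $\omega$ with $\omega(0)=0$. A submanifold is of class $C^{r,\omega}$ if, near each of its points, it is the graph over the tangent plane of a function whose $r$th derivatives have modulus of continuity $O(\omega)$. Throughout,

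$$r=\max(1,\lceil\theta\rceil-1),\qquad \delta=\lambda^{1/\sigma},$$

and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. Our assumptions are as follows.

**(2.2)** $\Omega\subset\mathbb R^d$ is open, $\Sigma$ is a $k$-dimensional $C^1$ submanifold which is relatively closed in $\Omega$, and $f$ is continuous and positive on $\Sigma$. We have $\mu_n(\Omega\setminus\Sigma)=0$, and $\mu_n\to f\mathcal H^k|_\Sigma$ vaguely in $\Omega$.

**(2.3)** $\lambda\to0$ as $n\to\infty$. Whenever points $t_n$ of $\Sigma$ converge to $t\in\Sigma$, and $\psi$ is continuous with compact support,

$$\delta^{-k}\int\psi\{(s-t_n)/\delta\}\,d\mu_n(s)\to f(t)\int_{T_t}\psi\,d\mathcal H^k,$$

where $T_t$ is the tangent space at $t$.

**(2.4)** If $k<d$ and $\theta\ge1$, then $\Sigma$ is of class $C^{r,\omega}$, where, as $\rho\to0$,

$$\omega(\rho)^2\log(1/\rho)\to0\quad\text{if }\theta=1,\qquad\qquad \omega(\rho)=O(\rho^{\theta-r})\quad\text{if }\theta>1 .$$

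Measure the error in (1.4) by

$$\Delta_n(s,t)=f(t)h(t)^kG(s,t)-\kappa\{(s-t)/h(t)\},\qquad D_n(t)=\frac1{f(t)h(t)^k}\int\Delta_n(s,t)^2\,d\mu_n(s).$$

**THEOREM A.** *Assume (2.2)–(2.4), and let $S$ be a compact subset of $\Sigma$. Then $\ell$ is finite on $S$ for all large $n$, and*

$$\sup_{s,t\in S}|\Delta_n(s,t)|\to0,\qquad \sup_{t\in S}D_n(t)\to0 .$$

Two examples show the scope of (2.3).

(i) *Silverman's setting.* Take $d=k=1$ and $m=q=2$, and let $\Sigma=\Omega$ be an open interval. Then $c=1$, $\sigma=4$, and $\kappa$ is his kernel. His condition $\lambda^{-1/4}\sup|F_n-F|\to0$ on the distribution functions gives (2.3), by integration by parts for smooth $\psi$. The density need not be differentiable. The ends of the interval are dealt with in Remark 1 of Section 4.

(ii) *Random designs.* Let the design be a random sample from a distribution equal to $f\mathcal H^k|_\Sigma$ in $\Omega$, and suppose that $\lambda\to0$ and $n\lambda^{k/\sigma}/\log n\to\infty$. For Lipschitz $\psi$, the expectation of the left side in (2.3) has the required limit. By Bernstein's inequality, a deviation of fixed size has probability at most $2\exp(-n\delta^k/C)$, uniformly over centres in a compact subset of $\Sigma$. The left side has Lipschitz constant $O(n^2)$ as a function of the centre. A net of mesh $n^{-3}$ and the Borel–Cantelli lemma therefore give (2.3) almost surely.

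## 3. How does the smoother behave on a submanifold?

For the thin plate spline with $m=2$, the approximation takes the following forms.

| Design | $\sigma$ | Bandwidth | Smoothness in (2.2) and (2.4) |
|---|---|---|---|
| open set, $d\le3$ | 4 | $(\lambda/f)^{1/4}$ | none |
| curve in the plane | 3 | $(4\lambda/f)^{1/3}$ | $C^{1,\omega}$ with $\omega(\rho)^2\log(1/\rho)\to0$ |
| surface in $\mathbb R^3$ | 3 | $(4\lambda/f)^{1/3}$ | $C^1$ |
| curve in $\mathbb R^3$ | 2 | $(4\pi\lambda/f)^{1/2}$ | $C^1$ |

In the last row $\kappa(z)=\frac12e^{-|z|}$. The bandwidth responds more strongly to the density as the codimension increases.

When the codimension is odd, $\sigma$ is odd for every thin plate spline. The transform of $\kappa$ is then not infinitely differentiable at the origin, so $\kappa$ cannot decay exponentially. Exponential bounds of Nychka's type therefore do not extend to these designs.

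Theorem A also gives the diagonal of the hat matrix and the variance. Suppose the errors are uncorrelated with unit variance. Then, uniformly on $S$,

$$n^{-1}G(t,t)\sim\frac{\kappa(0)}{nf(t)h(t)^k},\qquad \operatorname{var}g^*(t)\sim\frac{(1-k/\sigma)\,\kappa(0)}{nf(t)h(t)^k}.$$

The second formula uses $\int_{\mathbb R^k}\kappa^2=(1-k/\sigma)\kappa(0)$, together with the convergence of the corresponding design sum, which is checked at the end of Section 4.

The reason for (2.4) can be explained informally. A bump of width $h$ and height $\alpha$ has roughness of order $\alpha^2h^{-2\theta}$. A coordinate normal to $\Sigma$, suitably cut off, has bounded roughness. If $\Sigma$ has a wrinkle of width $h$ and height $\alpha\gg h^\theta$, then that coordinate, restricted to $\Sigma$, is a bump obtained at negligible cost. The smoother can follow the data more closely there than (1.4) predicts. Section 5 makes this precise.

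## 4. Proof and discussion of Theorem A.

As in Silverman's proof, we rescale and compare the weight function with a trial function in the energy norm. The new difficulty is that polynomials vanishing on the tangent plane have no energy in the limit, although they need not be small on the design.

Given $t$, write $h=h(t)$ and $\nu(B)=\{f(t)h^k\}^{-1}\mu_n(t+hB)$. Let $J_h$ be $J$ with $a$ replaced by $ah$; for splines, $J_h=J$. If $u(x)=g(t+hx)$, then

$$\mathcal E(g)=f(t)h^kE(u),\qquad E(u)=cJ_h(u)+\int u^2d\nu. \tag{4.1}$$

Thus $\gamma(x)=f(t)h^kG(t+hx,t)$ represents evaluation at $0$ for $E$, and

$$L(x):=\sup\{u(x)^2:E(u)\le1\}=f(t)h^k\ell(t+hx).$$

A subscript $n$ will refer to a sequence of such problems with $h\to0$. Note that $J_h(u)\ge[u]^2$, and that $J_h(\varphi)\to[\varphi]^2$ for $\varphi\in C_c^\infty$.

Let $V$ be a $k$-dimensional subspace. Write $x=(z,y)$ and $\xi=(\zeta,\eta)$ for the components along and across $V$. Put

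$$\nu_0=\mathcal H^k|_V,\qquad E_0(u)=c[u]^2+\int u^2d\nu_0 .$$

Let $B_\rho$ be the open ball of radius $\rho$ about $0$, and let $\Pi$ be the orthogonal projection of $L^2(B_1)$ onto $\mathcal P$. Define $\varpi(\rho)$ to be $\rho^\theta$, $\rho\{\log(2+1/\rho)\}^{1/2}$ or $\rho$, according as $\theta<1$, $\theta=1$ or $\theta>1$.

The first lemma collects standard embedding properties.

**LEMMA 1.** *With $\|g\|^2=[g]^2+\int_{B_1}(\Pi g)^2$, the space $\mathcal L$ is a Hilbert space. For each ball $B$ and $0\le\beta<\theta$, it embeds compactly in $C^\beta(\bar B)$, and*

$$|g(x)-g(x')|\le C_B\|g\|\,\varpi(|x-x'|)\qquad(x,x'\in B).$$

**PROOF.** Put

$$\tilde g(x)=(2\pi)^{-d}\int\Big\{e^{ix\cdot\xi}-1_{|\xi|\le1}\sum_{j<q}\frac{(ix\cdot\xi)^j}{j!}\Big\}\hat g(\xi)\,d\xi .$$

Since $q>\theta$, the Cauchy–Schwarz inequality bounds each derivative of the part $|\xi|\le1$ by a multiple of $[g]$ on $B$. It also bounds the $C^\beta$ norm of the remaining part by $C[g]$. The increments of that part over a distance $\rho$ are at most

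$$C[g]\Big\{\int_{|\xi|>1}\min(1,\rho^2|\xi|^2)\,|\xi|^{-2\theta-d}\,d\xi\Big\}^{1/2}\le C[g]\,\varpi(\rho).$$

Now $g$ and $\tilde g$ have the same derivatives of order $q$, so $g=\tilde g-\Pi\tilde g+\Pi g$. The bounds follow. Compactness follows from the Arzelà–Ascoli theorem, since $\beta$ can be increased. Finally, any Hermitian function in $L^2(|\xi|^{2m}d\xi)$ may take the place of $\hat g$ in the formula, which gives completeness. □

Next we solve the problem in which the design is uniform on $V$.

**LEMMA 2.** *(a) Every $v\in\mathcal L$ satisfies $v(0)^2\le\kappa(0)E_0(v)$.*

*(b) For each $\epsilon>0$ there is $\varphi\in C_c^\infty(\mathbb R^d)$, with $\varphi(z,-y)=\varphi(z,y)$, such that*

$$2\varphi(0)-E_0(\varphi)\ge\kappa(0)-\epsilon,\qquad\int(\varphi-\kappa)^2d\nu_0\le\epsilon,\qquad\sup_V(\varphi-\kappa)^2\le\kappa(0)\epsilon .$$

**PROOF.** For functions $w$ on $V$, let $Q(w)=(2\pi)^{-k}\int(1+|\zeta|^\sigma)|\hat w|^2$. The kernel $\kappa$ represents evaluation at $0$ for this translation invariant form. Hence

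$$\sup w^2\le\kappa(0)Q(w),\qquad Q(w-\kappa)=Q(w)-2w(0)+\kappa(0). \tag{4.2}$$

If $u\in H^m$ and $w=u|_V$, then $\hat w(\zeta)=(2\pi)^{k-d}\int\hat u\,d\eta$. By the choice of $c$,

$$(2\pi)^{k-d}\int|\xi|^{-2m}d\eta=c|\zeta|^{-\sigma}.$$

(When $k=d$ there is no integration.) The Cauchy–Schwarz inequality in $\eta$ now gives

$$Q(w)\le E_0(u), \tag{4.3}$$

with equality when $\hat u=\hat w(\zeta)|\zeta|^\sigma/(c|\xi|^{2m})$. This proves (a) for $v\in H^m$.

Now take any $v\in\mathcal L$ with $E_0(v)<\infty$. Let $M_T$ average translates over the cube $[0,T]^k$ in $V$, and put $v_T=(I-M_T)^Nv$ for an integer $N\ge\max(m,q)$. The corresponding Fourier multiplier is smooth and bounded, and vanishes to order $N$ at $\zeta=0$. Hence $v_T\in H^m$. As $T\to\infty$ the multiplier tends to $1$ for $\zeta\ne0$, so $E_0(v_T-v)\to0$ by dominated convergence. Also

$$|M_T^jv(0)|\le T^{-k/2}\|v\|_{L^2(\nu_0)}\qquad(j\ge1),$$

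so $v_T(0)\to v(0)$. Part (a) follows.

For (b), choose a real $w$ with $\hat w\in C_c^\infty(\mathbb R^k\setminus\{0\})$ and $Q(w-\kappa)<\epsilon$. Its extension $u$ giving equality in (4.3) lies in $H^m$ and is even in $y$. By (4.2), $2u(0)-E_0(u)>\kappa(0)-\epsilon$. The left side is continuous on $H^m$, so $u$ may be replaced by a nearby $\varphi\in C_c^\infty$ which is even in $y$. Then (4.2) and (4.3) give $Q(\varphi|_V-\kappa)\le\epsilon$, and the other two inequalities follow. □

We shall also need the bound

$$|\kappa(x)|\le C(1+|x|)^{-k}. \tag{4.4}$$

It holds because $\sigma>k$, so that $(1+|\zeta|^\sigma)^{-1}$ has integrable weak derivatives up to order $k$.

The next lemma reduces everything to an upper bound on the diagonal.

**LEMMA 3.** *Suppose that $\nu_n\to\nu_0$ vaguely and that $\limsup L_n(0)\le\kappa(0)$. Then the following hold.*

*(a) $\gamma_n(x_n)-\kappa(x_n)\to0$, provided $L_n(x_n)$ is bounded and either $|x_n|\to\infty$ or $\operatorname{dist}(x_n,V)\to0$. In particular, $\gamma_n(0)\to\kappa(0)$.*

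*(b) $\int(\gamma_n-\kappa)^2d\nu_n\to0$, provided $\int\kappa^2d\nu_n\to\int\kappa^2d\nu_0$.*

**PROOF.** Take $\varphi$ from Lemma 2. Since $E_n(\varphi)\to E_0(\varphi)$, the identity

$$E_n(\gamma_n-\varphi)=L_n(0)-2\varphi(0)+E_n(\varphi)$$

shows that $\limsup E_n(\gamma_n-\varphi)\le\epsilon$.

For (a), we have $(\gamma_n-\varphi)(x_n)^2\le L_n(x_n)E_n(\gamma_n-\varphi)$. Under either condition on $x_n$, we also have $\limsup(\varphi-\kappa)(x_n)^2\le\kappa(0)\epsilon$.

For (b), $\varphi^2-2\varphi\kappa$ has compact support, so $\int(\varphi-\kappa)^2d\nu_n\to\int(\varphi-\kappa)^2d\nu_0\le\epsilon$. Moreover $\int(\gamma_n-\varphi)^2d\nu_n\le E_n(\gamma_n-\varphi)$.

In both cases, let $\epsilon\to0$. □

The upper bound holds if, on the design, the polynomial part of a trial function is nearly a polynomial in $z$ alone.

**LEMMA 4.** *Let measures $\nu_n'$, carried by sets $Z_n$ which contain $0$, converge vaguely to $\nu_0$. Let $u_n\in\mathcal L$, and let $p_n$ be polynomials on $V$ of degree less than $q$. Suppose that, for every $\rho$,*

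$$\limsup\Big\{c[u_n]^2+\int_{B_\rho}u_n^2\,d\nu_n'\Big\}\le1 \tag{4.5}$$

*and*

$$\sup\{|\Pi u_n(z,y)-p_n(z)|:(z,y)\in Z_n\cap B_\rho\}\to0. \tag{4.6}$$

*Then $\limsup u_n(0)^2\le\kappa(0)$.*

**PROOF.** Put $v_n(z,y)=(u_n-\Pi u_n)(z,y)+p_n(z)$. Then $[v_n]=[u_n]$, and $v_n-u_n\to0$ uniformly on $Z_n\cap B_\rho$. Thus $v_n$ also satisfies (4.5).

The functions $u_n-\Pi u_n$ are bounded in $\mathcal L$, and hence on $B_1$. Therefore $\int_{B_1}p_n(z)^2d\nu_n'$ is bounded. On the finite-dimensional space containing the $p_n$, the forms $\int_{B_1}p(z)^2d\nu_n'$ converge to a positive definite form. It follows that the $p_n$ are bounded, and so $v_n$ is bounded in $\mathcal L$.

Every subsequence now has a further subsequence which converges weakly, and locally uniformly, to some $v$. Passing to the limit in (4.5), and then letting $\rho\to\infty$, gives $E_0(v)\le1$. Apply Lemma 2(a). □

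One observation will be used twice. If $[u_n]$ is bounded, then $u_n-\Pi u_n$ is equicontinuous on bounded sets, by Lemma 1. So, for bounded sequences with $x_n-x_n'\to0$,

$$u_n(x_n)-u_n(x_n')\to0\quad\text{implies}\quad\Pi u_n(x_n)-\Pi u_n(x_n')\to0. \tag{4.7}$$

We come to the main step.

**PROPOSITION 1.** *Assume (2.2)–(2.4). Let $t_n\to t$ in $\Sigma$, and rescale about $t_n$ with $h=h(t_n)$. Then $\limsup L_n(0)\le\kappa(0)$.*

**PROOF.** By (2.3), $\nu_n\to\nu_0$ vaguely, with $V=T_t$. Take any $u_n$ with $E_n(u_n)\le1$. It is enough to show that every subsequence has a further subsequence along which $\limsup u_n(0)^2\le\kappa(0)$. If $k=d$, Lemma 4 applies with $p_n=\Pi u_n$, so suppose that $k<d$.

Take $t=0$. Choose an open ball $B$ about $0$, with closure in $\Omega$, in which $\Sigma$ is the graph $y=\Phi(z)$. Write $t_n=(z_n,\Phi(z_n))$ and $Z_n=h^{-1}(\Sigma\cap B-t_n)$, and let $\nu_n'$ be the restriction of $\nu_n$ to $Z_n$. Define $g_n$ by

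$$u_n(x)=h^{-\theta}g_n(t_n+hx). \tag{4.8}$$

Then $[g_n]=[u_n]\le c^{-1/2}$ and $\int g_n^2d\mu_n\le\lambda/c$.

*Step 1: reduction to a weakly null sequence.* Let $\mathcal P_0$ be the polynomials in $\mathcal P$ which vanish on $\Sigma\cap B$, and let $\mathcal P_1$ be a complement. By (2.2), the forms $\int_Bp^2d\mu_n$ are uniformly positive definite on $\mathcal P_1$ for large $n$. Since $g_n-\Pi g_n$ is bounded on $B$, the component of $\Pi g_n$ in $\mathcal P_1$ is bounded.

Subtract from $g_n$ the component of $\Pi g_n$ in $\mathcal P_0$. This changes neither $[g_n]$ nor the values on $\Sigma\cap B$, and it makes $g_n$ bounded in $\mathcal L$. Along a subsequence, $g_n$ converges weakly and locally uniformly to some $g$. Because $\int_Bg_n^2d\mu_n\to0$ and $f>0$, the limit $g$ vanishes on $\Sigma\cap B$. Also

$$[g_n-g]^2=[g_n]^2-[g]^2+o(1).$$

Replace $g_n$ by $g_n-g$, and redefine $u_n$ by (4.8). The value $u_n(0)$ is unchanged, (4.5) holds, and now $g_n\to0$ weakly in $\mathcal L$.

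It remains to verify (4.6). All estimates below are uniform over $(z,y)\in Z_n\cap B_\rho$. For such points,

$$y=h^{-1}\{\Phi(z_n+hz)-\Phi(z_n)\}.$$

Put $y'=\Phi'(z_n)z$. Then $y-y'\to0$.

*Step 2: $\theta\le1$.* By Lemma 1,

$$|u_n(z,y)-u_n(z,y')|\le Ch^{-\theta}\varpi(h|y-y'|).$$

If $\theta<1$, the right side is $C|y-y'|^\theta$, which tends to zero. If $\theta=1$, then $|y-y'|\le C\omega(h)$, and the right side is at most

$$C\omega(h)\big[\log\{2+1/(h\omega(h))\}\big]^{1/2}.$$

This tends to zero by (2.4). In both cases (4.7) gives (4.6), with $p_n(z)=\Pi u_n(z,\Phi'(z_n)z)$.

*Step 3: $\theta>1$.* Now $r<\theta\le r+1$, and $\Phi$ belongs to the Hölder class $C^{r,\theta-r}$. In particular $|y-y'|\le Ch^\alpha$, where $\alpha=\min(\theta,2)-1>0$. Choose $\beta$ with

$$\max(r,\theta-\alpha)<\beta<\theta .$$

By Lemma 1 and Step 1, $g_n\to0$ in $C^\beta(\bar B)$. Let $S_n$ be the Taylor polynomial of $g_n$ of degree $r$ at $t_n$, and put $U_n(x)=h^{-\theta}S_n(t_n+hx)$. The coefficients of $S_n$ tend to zero, and $u_n-U_n=o(h^{\beta-\theta})$ on $B_1$. Since $U_n\in\mathcal P$, we may write

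$$\Pi u_n=U_n+P_n,$$

where the polynomial $P_n=\Pi(u_n-U_n)$ has coefficients $o(h^{\beta-\theta})$. Therefore

$$P_n(z,y)=P_n(z,\Phi'(z_n)z)+o(h^{\beta-\theta+\alpha})=P_n(z,\Phi'(z_n)z)+o(1).$$

To deal with $U_n$, note that $C^{r,\theta-r}$ is a Banach algebra and that the coefficients of $S_n$ tend to zero. Hence the function $z\mapsto S_n(z,\Phi(z))$ tends to zero in $C^{r,\theta-r}$ near the origin. Taylor's theorem at $z_n$ shows that

$$U_n(z,y)=h^{-\theta}S_n\big(z_n+hz,\Phi(z_n+hz)\big)$$

differs by $o(1)$ from a polynomial in $z$ of degree at most $r$. Adding the two polynomials in $z$ gives (4.6), and Lemma 4 completes the proof. □

**PROOF OF THEOREM A.** By Proposition 1 and compactness, $\delta^k\ell$ is bounded on $S$, uniformly for large $n$.

Take any $s_n,t_n\in S$, and put $x_n=(s_n-t_n)/h(t_n)$. Passing to a subsequence, we may suppose that $t_n\to t$, and that either $|x_n|\to\infty$ or $x_n$ is bounded. In the second case $\operatorname{dist}(x_n,T_t)\to0$, since $\Sigma$ is of class $C^1$. Lemma 3(a) gives $\Delta_n(s_n,t_n)\to0$, which proves the first assertion.

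For the second, (2.3) and compactness show that, for large $n$, balls of radius $\delta$ centred in a compact neighbourhood of $S$ in $\Sigma$ have mass at most $C\delta^k$. Covering $\Sigma$ locally by such balls gives $\mu_n\{B(t_n,\rho)\}\le C\rho^k$ for $\delta\le\rho\le\rho_0$, with $\rho_0$ fixed. For larger $\rho$ the bound is trivial. Thus $\nu_n(B_\rho)\le C\rho^k$ for $\rho\ge1$.

By (4.4) and summation over dyadic shells, $\int_{|x|>\rho}\kappa^2d\nu_n\le C\rho^{-k}$. Hence $\int\kappa^2d\nu_n\to\int\kappa^2d\nu_0$, and Lemma 3(b) gives $D_n(t_n)\to0$. □

**REMARKS.**

1. The same proof allows $s$ to range over any subset of $\Sigma\cup(\mathbb R^d\setminus\Omega)$ on which $\delta^k\ell$ stays bounded. Under Silverman's assumptions, his Lemma 1 provides this bound on the whole closed design interval. His Theorem A is therefore contained in ours.

2. The argument rests on compactness and gives no rate of convergence. It does not treat points $t$ approaching an edge of $\Sigma$. It controls the weights uniformly and in mean square, which determines the variance of the estimate but not its leading bias.

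## 5. The smoothness condition is exact.

We now show that (2.4) identifies precisely those classes $C^{r,\omega}$ throughout which Theorem A holds. The failure is not caused by sparse data, since it occurs with $\mu_n$ equal to its own limit.

**THEOREM B.** *Let $k<d$ and $\theta\ge1$, and let $\omega$ be any modulus which violates the condition in (2.4). Then there are a manifold $\Sigma$ of class $C^{r,\omega}$, a point $t\in\Sigma$, a probability measure $\mu$ and a sequence $\lambda_n$ such that $\mu_n=\mu$ satisfies (2.2) and (2.3), but*

$$\liminf_{n\to\infty}\Delta_n(t,t)>0 .$$

**PROOF.** Choose $\rho_0\le1$ such that $\kappa>0$ on $B_{\rho_0}$. Let $b$ be a smooth function on $\mathbb R^k$, not identically zero, with $0\le b\le1$ and with support in $\rho_0/2<|z|<\rho_0$. We shall choose scales $h_0=1$ and $h_n\le h_{n-1}/(2n)$, with $\omega(h_1)\le1$. Put

$$\Phi(z)=\sum_{n\ge1}\alpha_nb(z/h_n),\qquad\alpha_n=h_n^r\omega(h_n).$$

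The terms have disjoint supports, and the series converges in $C^r$. The $r$th derivatives of the $n$th term have increments at most $C\omega(h_n)\min(1,\rho/h_n)$ over a distance $\rho$. By concavity this is at most $C\omega(\rho)$. Any two points meet at most two of the supports, so $\Phi$ is of class $C^{r,\omega}$.

Let $\Omega=\{|z|<1\}$, and let $\Sigma$ be the graph $y=(\Phi(z),0,\dots,0)$ in $\Omega$. Let $\mu$ be the image on $\Sigma$ of the uniform distribution on $|z|<1$. Its density $f$ is continuous and positive, so (2.2) and (2.3) hold for any $\lambda_n\to0$. Take $t=0$ and $\lambda_n=cf(0)h_n^\sigma$. Then $h(0)=h_n$, and $\nu_n$ is the image of Lebesgue measure on $|z|<1/h_n$ in the rescaled graph.

*Step 1: choice of the scales.* Given $h_{n-1}$, put $\rho=\rho_0h_{n-1}/4$. We shall find $h_n$ and a function $\Psi_n\in C_c^\infty$, equal to $y_1$ times a radial function, such that

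$$\Psi_n=y_1\ \text{on }B_{2h_n},\qquad\Psi_n=0\ \text{outside }B_{2\rho},\qquad h_n^{2\theta}J(\Psi_n)\le C\alpha_n^2, \tag{5.1}$$

with $C$ independent of $n$. Let $\chi$ be $y_1$ times a smooth radial cutoff which equals $1$ on $B_1$ and $0$ outside $B_2$. Write $\chi_s(x)=s\chi(x/s)$.

If $\theta>1$, take $\Psi_n=\chi_\rho$. By hypothesis $\limsup_{h\to0}h^{r-\theta}\omega(h)=\infty$, so (5.1) holds for suitable arbitrarily small $h_n$.

If $\theta=1$, then $r=1$, and there are $\epsilon_0>0$ and arbitrarily small $h_n$ with $\omega(h_n)^2\log(1/h_n)\ge\epsilon_0$. We use the classical logarithmic cutoff, in the form

$$\Psi_n=N^{-1}\sum_{j=0}^{N-1}\chi_{2^{-j}\rho},\qquad N=\lfloor\tfrac12\log_2(1/h_n)\rfloor .$$

The first two parts of (5.1) hold when $h_n$ is small. For the third, let $F(\xi)=|\xi|^m\hat\chi(\xi)$, which is bounded and integrable. Since $m=1+d/2$, we have $|\xi|^m\hat\chi_s(\xi)=s^{d/2}F(s\xi)$. For $s'\le s$, the inner product of $\chi_s$ and $\chi_{s'}$ associated with $[\,\cdot\,]$ is therefore at most $(s'/s)^{d/2}\|F\|_1\|F\|_\infty$ in absolute value. Summing gives $[\Psi_n]^2\le C/N$. Also $\|\Psi_n\|_{L^2}\le C/N$. Hence $J(\Psi_n)\le C/N\le C\omega(h_n)^2$, as required.

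*Step 2: the trial function.* Put $u_n(x)=\Psi_n(h_nx)/\alpha_n$. Then $J_{h_n}(u_n)\le C$ by (5.1), and $u_n(0)=0$. The support of $\Psi_n$ misses the wrinkles with index less than $n$, while $\Psi_n=y_1$ on all the others. At the point of the rescaled graph above $z$, therefore,

$$u_n=b(z)+\sum_{j>n}(\alpha_j/\alpha_n)\,b(h_nz/h_j).$$

The sum is at most $1$, and is supported in $|z|\le h_{n+1}/h_n$, which tends to zero. Consequently $E_n(u_n)\le C_1$ for some constant $C_1$, and $\int\varphi u_n\,d\nu_n\to\int_V\varphi b$ for every continuous $\varphi$.

Take $\varphi$ from Lemma 2. It is even in $y$ and $u_n$ is odd, so the two are orthogonal for $J_{h_n}$. For any real $\tau$,

$$L_n(0)\ge2(\varphi+\tau u_n)(0)-E_n(\varphi+\tau u_n)\ge2\varphi(0)-E_n(\varphi)-2\tau\int\varphi u_n\,d\nu_n-C_1\tau^2 .$$

Let $n\to\infty$, and then $\epsilon\to0$. This yields

$$\liminf L_n(0)\ge\kappa(0)-2\tau\int_V\kappa b-C_1\tau^2 .$$

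Since $\int_V\kappa b>0$, the right side exceeds $\kappa(0)$ for small negative $\tau$. □

## 6. Rough supports and random designs.

Theorem B leaves open how many design points can be affected. For a random design the proportion tends to zero, even if the density is discontinuous and the support is far from being a manifold.

Let $\mu$ be any probability measure on $\mathbb R^d$, and let $A$ be a Borel set. The restriction $\mu|_A$ is called *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. With $v_k$ the volume of the unit ball in $\mathbb R^k$, the density

$$f(t)=\lim_{\rho\to0}\frac{\mu\{B(t,\rho)\}}{v_k\rho^k}$$

then exists, and is positive and finite, at $\mu$-almost every $t\in A$. We use this $f$ in the definitions of $h$, $\Delta_n$ and $D_n$.

**THEOREM C.** *Let the design $X_1,\dots,X_n$ be a random sample from $\mu$, and suppose that $\mu|_A$ is $k$-rectifiable. If $\lambda\to0$ and $n\lambda^{k/\sigma}\to\infty$, then for every $\epsilon>0$,*

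$$n^{-1}\#\{i:X_i\in A,\ |\Delta_n(X_i,X_i)|+D_n(X_i)>\epsilon\}\to0\quad\text{in probability}.$$

**REMARK.** Nothing is assumed about $\mu$ outside $A$. A design with components of several dimensions is covered by applying the theorem to each component in turn. Since $G(X_i,X_i)\le n$, the conclusion fails if $\mu(A)>0$ and $n\lambda^{k/\sigma}\to0$.

**PROOF.** We remove the troublesome polynomials by imposing a small number of linear constraints. Birman and Solomyak (1967) used such constraints for piecewise polynomial approximation, and they are a standard tool for counting eigenvalues. Here they are used to bound the diagonal of the hat matrix.

By exchangeability and countable additivity, it suffices to prove the following. If $\Sigma$ is a $C^1$ graph over a closed $k$-dimensional ball, and $A'=A\cap\Sigma$, then $|\Delta_n(X_1,X_1)|+D_n(X_1)\to0$ in probability on the event $X_1\in A'$.

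*Step 1: the rescaled design.* We use the differentiation theorem for Radon measures (Mattila, 1995, Corollary 2.14): a locally integrable function is almost everywhere the limit of its averages over small balls. Apply it on $\Sigma$ to the density of $\mu|_{A'}$, and in $\mathbb R^d$ to the indicator of $A'$ under $\mu$. It follows that, for $\mu$-almost every $t\in A'$, the rescalings of both $\mu$ and $\mu|_{A'}$ converge vaguely to $\nu_0=\mathcal H^k|_{T_t}$. At such a point $\mu\{B(t,\rho)\}\le C(t)\rho^k$ for all $\rho$. By (4.4), the integrals of $\kappa^2$ and $\kappa^4$ against the rescaled $\mu$ converge as well.

Condition on $X_1=t$. Let $\nu_n$ and $\nu_n'$ be the rescalings of $\mu_n$ and $\mu_n|_{A'}$. The point $X_1$ itself has mass $O\{1/(n\delta^k)\}$ in these measures. The integral of a compactly supported continuous function, or of $\kappa^2$, has variance $O\{1/(n\delta^k)\}$. Hence, in probability,

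$$\nu_n\to\nu_0,\qquad\nu_n'\to\nu_0,\qquad\int\kappa^2d\nu_n\to\int\kappa^2d\nu_0. \tag{6.1}$$

By dominated convergence, the same is true unconditionally on the event $X_1\in A'$.

*Step 2: the constraints.* There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$\operatorname{dist}(s-t,T_t)\le|s-t|\,\omega(|s-t|)\qquad(s,t\in\Sigma).$$

Let $\beta=\min(\theta,1)/2$. Choose $R=R_n\to\infty$ so slowly that

$$R\delta\to0,\qquad R^{\theta-\beta}\omega(\delta^{1/2})^\beta\to0. \tag{6.2}$$

Partition $\mathbb R^d$ into cubes of side $R\delta$. At most $C(R\delta)^{-k}$ of them meet $\Sigma$. For each of these, take the concentric ball of radius $(1+\sqrt d)R\delta$. Let $W$ consist of the functions in the domain of $J$ which are orthogonal to $\mathcal P$ in $L^2$ of every one of these balls. Define $\ell^\circ$ as in (2.1), with the supremum restricted to $W$.

In the Hilbert space with squared norm $\mathcal E$, the closure of $W$ has codimension at most $C(R\delta)^{-k}$. If $e_1,e_2,\dots$ is an orthonormal basis of its orthogonal complement, then $\ell-\ell^\circ=\sum e_j^2$ at the design points. Each $e_j$ satisfies $\int e_j^2d\mu_n\le1$. By exchangeability,

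$$\mathbb E\big\{\delta^k(\ell-\ell^\circ)(X_1)\big\}=\delta^k\,\mathbb E\int(\ell-\ell^\circ)\,d\mu_n\le CR^{-k}\to0. \tag{6.3}$$

*Step 3: the constrained diagonal.* Every subsequence has a further subsequence along which (6.1) holds and $\delta^k(\ell-\ell^\circ)(X_1)\to0$, almost surely on $X_1\in A'$. Fix such an outcome, and put $t=X_1$ and $V=T_t$.

Let $u_n$ be any rescaled members of $W$ with $E_n(u_n)\le1$. Each $u_n$ is orthogonal to $\mathcal P$ on a ball of radius of order $R$, which contains $B_{R\delta/h}$. Applying Lemma 1 after scaling that ball to $B_1$ gives

$$|u_n(x)-u_n(x')|\le CR^{\theta-\beta}|x-x'|^\beta\qquad(x,x'\in B_{R\delta/h}).$$

Let $Z_n=(\Sigma-t)/h$. For fixed $\rho$ and large $n$, every $(z,y)\in Z_n\cap B_\rho$ has $|y|\le\rho\,\omega(\delta^{1/2})$. By (6.2), $u_n(z,y)-u_n(z,0)\to0$ uniformly over these points. Thus (4.7) gives (4.6), with $p_n(z)=\Pi u_n(z,0)$. Condition (4.5) holds because $\nu_n'\le\nu_n$.

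Lemma 4 now shows that $\limsup f(t)h^k\ell^\circ(t)\le\kappa(0)$. By the choice of subsequence, the same bound holds with $\ell$ in place of $\ell^\circ$. Lemma 3 and (6.1) give $\Delta_n(t,t)\to0$ and $D_n(t)\to0$. Since the original subsequence was arbitrary, the convergence holds in probability. □
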